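# LTLf Synthesis under Partial Observability: Locating the Third Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

In LTLf synthesis under partial observability, a controller that sees only some of the inputs must stop at a point where the specification holds whatever the other inputs were. The problem is 2EXPTIME-complete. The belief-state algorithm, which applies a subset construction to the doubly-exponential DFA of the formula, is regarded as a 3EXPTIME algorithm. Yet Tabajara and Vardi found that their symbolic version of it often beats the 2EXPTIME projection-based algorithm.

We prove that this symbolic version has no third exponential. Given the minimal DFA, and with the standard memoized BDD operations, it runs in doubly-exponential time under every variable order. Its cost is bounded in terms of the number of inequivalent sets of states, and no NFA makes this number smaller than the DFA does.

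We then show where a third exponential does occur. It is incurred by enumerating the reachable belief states, by representing them as a BDD in any order, and by searching them forward with simulation-based pruning. It is also incurred by the determinize-and-minimize procedure behind Mona, even in plain LTLf-to-DFA translation. There the bound is tight, and a change to the projection step removes the extra exponential. Finally, we give formulas on which the symbolic phase is polynomial for belief states but doubly exponential for the reversed-DFA implementation of the projection-based algorithm.

## 1 Introduction

LTLf synthesis [11] asks for a controller that satisfies a formula of Linear Temporal Logic over finite traces [10] against every behavior of its environment. Under *partial observability*, some inputs are hidden from the controller. De Giacomo and Vardi [12] proved that this problem is 2EXPTIME-complete and described two algorithms for it. The *belief-state* algorithm builds the DFA of the formula and plays a game on sets of its states, for a bound of 3EXPTIME. The *projection-based* algorithm plays on sets of states of an exponential NFA for the negated formula, and so stays in 2EXPTIME.

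Tabajara and Vardi [21] implemented both with binary decision diagrams (BDDs) in the Syft framework [22]. They added a third algorithm, in which Mona [17] eliminates the hidden inputs as quantifiers of monadic second-order logic (MSO). In the game-solving phase of their experiments, MSO came first, belief states second, and the optimal projection-based algorithm last. They remarked that a symbolic representation might save an exponential and that Mona might lose one, but proved neither.

The mismatch between bounds and experiments has persisted. Hagemeier, De Giacomo and Vardi [15] found the same ranking for a related problem, with bounds of 3EXPTIME for belief states and nonelementary for Mona. Alon et al. [2] recently gave a new 2EXPTIME algorithm that stores a belief state as a conjunction of formulas up to propositional equivalence. They contrast it with the belief-state implementation of [21], which they describe as adding an exponential to the DFA construction.

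This paper determines which of these algorithms really has a third exponential. It makes three contributions.

First, we prove that the symbolic belief-state algorithm of [21] adds no exponential to the worst-case cost of the DFA construction. Started from the minimal DFA, it runs in doubly-exponential time under every variable order, in the usual cost model for BDDs. This follows from a bound for the symbolic subset construction of an arbitrary NFA, in terms of the number of inequivalent subsets. On every specification, the number of inequivalent game states orders the three constructions as the experiments did.

Second, we prove triply-exponential lower bounds for the MSO construction, for symbolic reachability over belief states, and for forward search with simulation-based pruning. One hidden variable suffices. Mona's procedure is triply exponential even with no hidden variable, so the first phase of Syft has a third exponential that is unrelated to partial observability. We show that the procedure is never worse than this on LTLf, and that replacing one step makes it doubly exponential.

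Finally, we show that the symbolic phase of the projection-based implementation can be two exponentials slower than that of the belief-state implementation, whatever variable orders are used.

Several ingredients have a history. That a belief state matters only through the conjunction of its members is the idea of [2], where it is built into a new algorithm. We show that BDDs exploit it automatically, including in their intermediate results. Intersections of residual languages go back to Conway [9], and their relation to arbitrary NFAs is studied, in dual form, in [19]. Forward and backward antichain algorithms were known to be incomparable on general NFAs [13]. For LTLf belief states, we show that their worst cases differ by a full exponential.

In each of the technical sections, the proof comes first and is followed by the theorem it establishes.

## 2 Preliminaries

**LTLf and Automata.** We use the standard semantics of LTLf [10] on nonempty traces, with strong next $X$ and $\mathit{last}=\neg X\top$. The empty word counts as violating the specification. We write $|\varphi|$ for the length of $\varphi$ and consider only propositions that occur in it. Let $\exp_2(n)=2^{2^n}$ and $\exp_3(n)=2^{\exp_2(n)}$.

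DFAs are complete, NFAs may have several initial states, and $|A|$ is the number of states of $A$. Both the language of $\varphi$ and its complement have NFAs with $2^{O(|\varphi|)}$ states [10, 11]. The minimal DFA can therefore be built in time $\exp_2(O(|\varphi|))$.

**Synthesis under Partial Observability.** The propositions are divided into outputs $\mathcal Y$, observable inputs $\mathit{Obs}$ and unobservable inputs $\mathit{Unobs}$. The first two kinds are *visible*. Let $\Sigma=2^{\mathit{Obs}\cup\mathcal Y}$ and $H=2^{\mathit{Unobs}}$. A *completion* of $w\in\Sigma^*$ is a word over $\Sigma\times H$ that projects to $w$. Let $L_\forall$ be the set of visible words all of whose completions satisfy $\varphi$.

In each round the system chooses $Y\subseteq\mathcal Y$, and then the environment chooses $O\subseteq\mathit{Obs}$. The specification is *realizable* if the system can force a word of $L_\forall$. Thus the stopping time depends only on what is visible. This is the terminating semantics of [2], and it is the game that all three constructions of [21] solve.

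**The Three Constructions.** A *violation automaton* is an NFA $A$ over $\Sigma\times H$ that accepts exactly the words violating $\varphi$. Let $S$, $I$ and $R$ be its sets of states, initial states and accepting states, and put $\|A\|=|S||\Sigma||H|$.

For $B\subseteq S$, let $B\cdot w$ be the set of states reachable from $B$ on completions of $w$. Call $B$ *good* if $B\cap R=\emptyset$, and define
$$[\![B]\!]=\{w\in\Sigma^*: B\cdot w\text{ is good}\}.$$
Equivalently, $w\in[\![B]\!]$ when no completion of $w$ is accepted from $B$. Hence $[\![I]\!]=L_\forall$, $[\![\emptyset]\!]=\Sigma^*$, and
$$[\![B\cup B']\!]=[\![B]\!]\cap[\![B']\!],\qquad [\![B\cdot a]\!]=\{w:aw\in[\![B]\!]\}.\tag{1}$$

The game is solved by a backward fixpoint. Let $W_0$ be the family of good sets, and let
$$W_{i+1}=W_i\cup\{B:\exists Y\,\forall O.\ B\cdot(Y\cup O)\in W_i\}.$$
The iteration stops when $I\in W_i$ or $W_{i+1}=W_i$.

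The constructions of [21] are as follows.

- The *belief-state construction* takes for $A$ the complement $\bar D$ of the minimal DFA $D$ of $\varphi$. Its sets of states are called *beliefs*, and those of the form $I\cdot w$ are *reachable*.
- The *projection-based construction* builds the minimal DFA for the reversed violations and takes its reverse for $A$.
- The *MSO construction* has Mona compute the minimal DFA of $L_\forall$ and plays on that DFA.

**Binary Decision Diagrams.** A *cut* is an initial segment of the variable order. The *cofactors* of a function at a cut are the functions obtained by fixing the variables in the cut. The size of a BDD is at least the number of distinct cofactors at any one cut, and at most the sum of these numbers over all cuts. Fixing variables never increases the size.

We use the standard cost model with memoization. Cofactoring and Boolean operations, including if-then-else, take time polynomial in the sizes of their arguments [4].

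## 3 Counting Inequivalent Beliefs

The 3EXPTIME bound counts all $2^{|D|}$ beliefs. We count them up to equivalence instead. For a violation automaton $A$, let
$$\mathcal L(A)=\{[\![B]\!]:B\subseteq S\},\qquad \kappa(A)=|\mathcal L(A)|.$$
Thus $\kappa(A)$ is the size of the subset automaton after equivalent states are merged, with unreachable states kept. By (1), $\mathcal L(A)$ is closed under intersection. It contains all residuals $[\![I\cdot w]\!]$ of $L_\forall$, so $\kappa(A)$ is at least the size of the minimal DFA of $L_\forall$.

By induction on $i$, we have $B\in W_i$ exactly when the system can force a word of $[\![B]\!]$ within $i$ rounds. Membership in $W_i$ is therefore a property of the language $[\![B]\!]$, and it is the same property for every automaton. Each $W_i$ is also closed under taking subsets.

**Comparing with an NFA.** Let $D$ be a DFA for $\varphi$ with all states reachable, and let $N$ be any violation automaton. For each state $s$ of $D$, choose a word $v_s$ over $\Sigma\times H$ that leads to $s$. Let $\pi(s)$ be the set of states that $N$ reaches on $v_s$, and put $\pi(B)=\bigcup_{s\in B}\pi(s)$.

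Both $\bar D$ from $s$ and $N$ from $\pi(s)$ accept exactly the words $v$ such that $v_sv$ violates $\varphi$. Together with (1), this gives
$$[\![B]\!]_{\bar D}=[\![\pi(B)]\!]_N.$$
Hence $\mathcal L(\bar D)\subseteq\mathcal L(N)$.

**Comparing the Fixpoints.** It follows that $B\in W_i^{\bar D}$ if and only if $\pi(B)\in W_i^N$. So the iteration for $\bar D$ stops no later than the one for $N$.

For each maximal $C\in W_i^N$, the belief $\{s:\pi(s)\subseteq C\}$ belongs to $W_i^{\bar D}$. Every member of $W_i^{\bar D}$ is contained in one of these beliefs, so they include all its maximal elements.

**Theorem 1.** *Let $D$ be a DFA for $\varphi$ with all states reachable, let $N$ be any violation automaton, and let $\mu$ be the number of states of the minimal DFA of $L_\forall$. Then*
$$\mu\le\kappa(\bar D)\le\kappa(N)\le 2^{|N|}.$$
*In particular, $\kappa(\bar D)\le\exp_2(O(|\varphi|))$. Moreover, the fixpoint takes no more iterations for $\bar D$ than for $N$, and each $W_i$ has no more maximal elements for $\bar D$ than for $N$.*

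## 4 Backward Synthesis in Doubly-Exponential Time

Theorem 1 does not yet bound a running time. The symbolic algorithm never tests beliefs for equivalence, and its BDDs can have doubly-exponentially many variables. Some of its intermediate functions even distinguish equivalent beliefs. We show that all of them nevertheless have small BDDs. Throughout this section, $A$ is any violation automaton and $\kappa=\kappa(A)$.

### 4.1 Symbolic Construction

**The Algorithm.** The algorithm of [21, 22] has one variable $z_s$ for each $s\in S$, so an assignment to these variables is a set $B$. It first projects the transition labels, obtaining functions $P_{s,t}(a)$ that test whether $t\in\{s\}\cdot a$. This takes time polynomial in $\|A\|$. It then builds
$$\Delta_t=\bigvee_{s\in S}(z_s\wedge P_{s,t}),\qquad T_0=W_0=\neg\bigvee_{s\in R}z_s,$$
and iterates
$$T_{i+1}=T_i\vee\big(\neg W_i\wedge\forall\mathit{Obs}.\,W_i(\Delta)\big),\qquad W_{i+1}=\exists\mathcal Y.\,T_{i+1}.$$
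Here $W_i(\Delta)$ is the result of substituting $\Delta_t$ for every $z_t$. We allow either of the usual ways of computing it.

1. *Node by node.* For each node $g$ of $W_i$, with variable $z_t$ and children $g_1,g_0$, compute $g(\Delta)$ as "if $\Delta_t$ then $g_1(\Delta)$ else $g_0(\Delta)$".
2. *Variable by variable.* Rename each $z_t$ to a primed copy $z'_t$, and then replace the primed variables by the functions $\Delta_t$, one at a time and in any order.

Quantifying or replacing one variable takes two cofactors and a Boolean operation. The strategy is extracted from the final $T_i$ by eliminating the outputs in turn. This takes polynomially many Boolean operations and cofactors on output variables.

**Meet Functions.** Let $z$ range over the state variables, primed or not, and let $a\in\Sigma$ be the assignment to the visible variables. A *meet function* is a Boolean function of the form
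$$\Psi\Big(a,\ \bigcap_{z\text{ true}}K_{z,a}\Big),\tag{2}$$
where all $K_{z,a}$ belong to $\mathcal L(A)$ and $\Psi$ is arbitrary.

Consider a cut in any variable order. A cofactor of (2) is determined by the values of the visible variables in the cut, together with the tuple
$$\Big(\bigcap_{z\text{ in the cut and true}}K_{z,a}\Big)_{a\in\Sigma}\in\mathcal L(A)^\Sigma.$$
There are therefore at most $|\Sigma|\kappa^{|\Sigma|}$ cofactors at each cut.

Now suppose that the visible variables come first. A cut then contains either no state variable, or all visible variables, in which case only one entry of the tuple matters. The bound improves to $|\Sigma|\kappa$.

There are $O(|S|+\log|\Sigma|)$ cuts. It remains to show that every function built by the algorithm is a meet function.

**The Initial Functions.** Each $\Delta_t$, the negation of $W_0$, and each partial disjunction used to build them has the form $\bigvee_s(z_s\wedge c_s(a))$. Put $K_{z_s,a}=L_\forall$ if $c_s(a)$ holds, and $K_{z_s,a}=\Sigma^*$ otherwise. Since $L_\forall$ does not contain the empty word, the disjunction holds exactly when the intersection in (2) differs from $\Sigma^*$. Here and below, a state variable that does not occur is given the language $\Sigma^*$.

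**The Iterates.** Call a function of $(B,a)$ *invariant* if it depends only on $[\![B]\!]$ and $a$. By (1), it is then a meet function with $K_{z_s,a}=[\![\{s\}]\!]$.

Invariant functions are closed under Boolean operations and under cofactors on visible variables. Hence they are also closed under quantification of visible variables. We saw in Section 3 that $W_i$ is invariant. The function $W_i(\Delta)$ tests whether $B\cdot a\in W_i$, so it is invariant by (1). This covers every function computed outside the substitution, including those used to extract the strategy.

**Inside the Substitution.** A node $g$ of $W_i$ is a cofactor. It therefore has the form $g(B)=W_i(C\cup(B\cap J))$, where $J$ is the set of states whose variables are not yet fixed and $C$ is the set of those fixed to true. The first method thus builds the functions
$$W_i\big(C\cup((B\cdot a)\cap J)\big).$$
For the second method, let $B'$ be the set encoded by the primed variables. While renaming and while replacing, respectively, it builds functions of the forms
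$$W_i\big((B\cap J)\cup(B'\setminus J)\big)\qquad\text{and}\qquad W_i\big(((B\cdot a)\cap J)\cup(B'\setminus J)\big).$$

These need not be invariant, because $J$ is arbitrary. However, $B\cdot a=\bigcup_{s\in B}\{s\}\cdot a$, so each of them can be written as
$$W_i\Big(C\cup\bigcup_{z\text{ true}}E_{z,a}\Big)$$
for suitable sets $C,E_{z,a}\subseteq S$. Its value is determined by the language of the argument, which by (1) is
$$[\![C]\!]\cap\bigcap_{z\text{ true}}[\![E_{z,a}]\!].$$
It is therefore a meet function, with $K_{z,a}=[\![E_{z,a}]\!]$.

**Running Time.** Every iteration except the last adds a language of $\mathcal L(A)$ to the winning region, so there are at most $\kappa+1$ iterations. The number of BDD operations in each is polynomial in the number of variables and the size of $W_i$. Every argument of every operation satisfies the size bound for meet functions.

For the belief-state construction, $|\Sigma|\le 2^{|\varphi|}$, and Theorem 1 gives $\kappa^{|\Sigma|}\le\exp_2(O(|\varphi|))$. We have proved our main result.

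**Theorem 2.** *With memoized BDD operations, the symbolic algorithm on a violation automaton $A$, including strategy extraction, runs in time polynomial in $\|A\|$ and $\kappa(A)^{|\Sigma|}$ under every variable order. If the visible variables come first, it runs in time polynomial in $\|A\|$ and $\kappa(A)$.*

*In particular, started from the minimal DFA of an LTLf formula $\varphi$, the symbolic belief-state algorithm runs in time $\exp_2(O(|\varphi|))$ under every variable order.*

The general size bound holds for all orders at once. It therefore also holds under the dynamic reordering used in [21], although we do not count the time spent by the reordering heuristic itself.

### 4.2 Explicit Constructions

The saving does not depend on BDDs. Two classical explicit algorithms achieve it as well.

**Antichains.** The backward antichain algorithm [8] stores a subset-closed family $\mathcal W$ by its maximal elements. The family $\{B:B\cdot a\in\mathcal W\}$ is generated by the sets $\{s:\{s\}\cdot a\subseteq C\}$, for $C$ maximal in $\mathcal W$. The intersection of two families is generated by the pairwise intersections of their generators, and the union by all their generators. Non-maximal generators are discarded after each operation. One iteration takes $O(|\Sigma|)$ such operations.

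By (1), membership in every family that arises depends only on $[\![B]\!]$. Suppose two maximal members $B,B'$ have the same language. Then $B\cup B'$ has that language too and is a member, so $B=B'$. Every stored antichain thus has at most $\kappa$ elements.

**Double Reversal.** Brzozowski's theorem [5] states that if a DFA has only reachable states, then the reachable subset construction applied to its reverse yields the minimal DFA of the reversed language. So we obtain the minimal DFA of $L_\forall$ by projecting $A$, performing "reverse and determinize" twice, and complementing.

The sets reached in the first determinization are the complements of the sets
$$G_w=\{s:w\in[\![\{s\}]\!]\}.$$
Note that $G_w$ is the largest set whose language contains $w$. If $[\![G_w]\!]=[\![G_{w'}]\!]$, then each of the two sets contains the other. Hence at most $\kappa$ sets are reached. The second determinization produces the minimal DFA, which also has at most $\kappa$ states.

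**Theorem 3.** *For every violation automaton $A$, the backward antichain algorithm solves the game, and double reversal computes the minimal DFA of $L_\forall$, in time polynomial in $\|A\|$ and $\kappa(A)$.*

The proofs of Theorem 3 and of the inequalities $\kappa(\bar D)\le\kappa(N)\le2^{|N|}$ apply to any regular language in place of the violations of $\varphi$. We use this in Section 5.4.

## 5 Worst-Case Evaluation

We now present three families of specifications that give lower bounds. Throughout, $M=2^n$. The *value* of a position is the number encoded there by propositions $x_1,\dots,x_n$. The formula
$$\mathit{match}=\bigwedge_{i=1}^n\big(x_i\leftrightarrow F(\mathit{last}\wedge x_i)\big)$$
says that the current and final positions have the same value. Comparisons of this kind go back to [7] and are used for LTLf in [3].

### 5.1 Suffix-Sets

The observable inputs are $x_1,\dots,x_n$ and a separator $\#$. The unobservable input is $u$. The first occurrence of $u$ selects a position, and the final value must occur from that position on, before the next separator.
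$$\theta_n=\neg\#\ U\ (\neg\#\wedge\mathit{match})\qquad\qquad\textbf{Specification: }\ \neg u\ U\ (u\wedge\theta_n)$$

**Reachable Beliefs.** Let $w$ be a visible word ending in a separator. Associate with each position the set of values occurring from there up to, but excluding, the next separator. Separator positions get $\emptyset$. Let $\mathcal F(w)$ be the family of these sets.

Call a family of sets of values *accessible* if it contains $\emptyset$ and every nonempty member has an element whose removal leaves a member. Moving one position to the right, up to the next separator, removes at most one value. So $\mathcal F(w)$ is accessible.

Conversely, let $\mathcal F$ be accessible. Each member can be emptied one element at a time while staying in $\mathcal F$. List its elements in the order of removal, followed by a separator of value $0$. Concatenating these lists gives a word $w$ with $\mathcal F(w)=\mathcal F$.

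Suppose $w$ ends in a separator and $u$ first holds at a position with set $P$. A nonempty continuation is then accepted exactly when its final value lies in $P$. If the last separator has value $0$, the resulting state of the minimal DFA depends only on $P$, and we call it $r_P$. If $u$ has not occurred, the DFA is still in its initial state $s_0$. The states $r_P$ are pairwise distinct. They also differ from $s_0$, because they ignore $u$. So, for every accessible $\mathcal F$, the belief
$$B_{\mathcal F}=\{s_0\}\cup\{r_P:P\in\mathcal F\}$$
is reachable.

Take all sets of size below $M/2$ and any collection of sets of size $M/2$. This gives $2^{\binom{M}{M/2}}\ge\exp_3(n-1)$ accessible families.

We also need a converse: if $\emptyset\in\mathcal F$ and $B_{\mathcal F}=I\cdot w$, then $\mathcal F$ is accessible. Test states on one-letter continuations with $u$ false. On these, $s_0$ always rejects, and $r_P$ accepts exactly the values in $P$, regardless of $\#$.

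The word $w$ is nonempty, since $B_{\mathcal F}\ne\{s_0\}$. If it did not end in a separator, selecting its last position would give a state that accepts a letter with a different value if and only if that letter is not a separator. No state of $B_{\mathcal F}$ behaves this way. So $w$ ends in a separator, and the same tests show that $\mathcal F=\mathcal F(w)$.

**Every Variable Order.** We bound the BDD of the reachable beliefs using a matching across a cut, a standard technique (see [20]). Regard the variables of the states $r_P$ as the vertices of the $M$-dimensional hypercube. Given any order, cut it after half of these variables.

By Harper's inequality [16], every bisection of the hypercube is crossed by at least $2^{M-1}$ edges. Discard the $M$ edges at $\emptyset$. For some $k\ge1$, at least $(2^{M-1}-M)/M$ crossing edges join a set of size $k$ to a set of size $k+1$.

Choose such edges greedily. After each choice, exclude the at most $2M^2$ edges that touch an endpoint of the chosen edge or a neighbor of an endpoint. This yields an induced matching $P_j\subset Q_j$, for $j=1,\dots,m$, with
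$$m\ge\frac{2^{M-1}-M}{2M^3}.$$
For $n\ge6$, we have $m\ge2^{M/2}$.

Fix to true the variable of $s_0$ and those of all $r_P$ with $|P|<k$. Fix all other variables outside the matching to false. By the characterization above, reachability becomes
$$\bigwedge_{j=1}^m\big(z_{r_{Q_j}}\to z_{r_{P_j}}\big).$$
These clauses have disjoint variables, and each has one variable on either side of the cut. Any subset of them can be left unsatisfied by the variables in the cut. There are therefore $2^m$ cofactors.

**Theorem 4.** *The Suffix-Sets specification has length $O(n)$ and one unobservable variable. It has at least $\exp_3(n-1)$ reachable beliefs. For $n\ge6$, the BDD of the set of reachable beliefs has at least $\exp_3(n-1)$ nodes under every variable order.*

### 5.2 Counter-Query

A forward search need not visit every reachable belief. It can stop once it has a strategy, and it can prune beliefs by simulation [1]. We show that neither removes the third exponential.

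**Forward Certificates.** Let $\sqsubseteq$ be the largest relation on the states of $\bar D$ such that $s\sqsubseteq s'$ implies both of the following:

- if $s\in R$, then $s'\in R$;
- for every $a\in\Sigma$ and $t\in\{s\}\cdot a$, there is $t'\in\{s'\}\cdot a$ with $t\sqsubseteq t'$.

Write $B\preceq B'$ if every $s\in B$ has some $s'\in B'$ with $s\sqsubseteq s'$. This preorder contains set inclusion and is preserved by taking $a$-successors. It implies $[\![B']\!]\subseteq[\![B]\!]$.

A *forward certificate* is a list of reachable beliefs with two properties. First, $I\preceq C$ for some member $C$. Second, every member $C$ is either good or has an output $Y$ such that, for every observation $O$, some earlier member $C'$ satisfies $C\cdot(Y\cup O)\preceq C'$.

A search that proves reachable beliefs winning by expanding them, or by comparing them under $\preceq$ with beliefs already proved winning, produces such a list. Deleting simulated states from a belief does not help, since the result is $\preceq$-equivalent to the original.

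**The Specification.** The outputs are $x_1,\dots,x_n$, a digit $d$, a carry $c$ and a query flag $q$. There is one observable input $e$ and one unobservable input $u$. The *body* of a trace consists of all positions but the last. The formula $\varphi_{\mathit{Form}}$ requires the following of the body.

- It is nonempty, and its values start at $0$ and increase by one modulo $M$. It thus splits into *blocks*, whose digits spell $M$-bit numbers, least significant bit first.
- The carry is true at value $0$. Elsewhere it equals the previous position's $c\wedge d$.
- All digits in the first block are $0$.
- A position ends the body if and only if it has value $M-1$ and satisfies $c\wedge d$.

This takes length $O(n)$. For the increment, the lowest bit always flips, and each other bit flips exactly when the bit below it changes from $1$ to $0$.

As in the hardness proof of [21], a hidden mark checks consecutive blocks against each other. We also use it to select a block that the final position may query.
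$$\begin{aligned}
\mathit{once}&=\neg u\ U\ (u\wedge XG\neg u),\qquad \mathit{same}=\bigwedge_{i=1}^n\big(x_i\leftrightarrow F(u\wedge x_i)\big),\\
\varphi_{\mathit{Inc}}&=G\Big(\big(\mathit{same}\wedge X(\neg\mathit{same}\ U\ u)\big)\to\big((d\oplus c)\leftrightarrow F(u\wedge d)\big)\Big),\\
\mathit{agree}&=\big(e\leftrightarrow F(\mathit{last}\wedge e)\big)\wedge\Big(\neg\mathit{match}\ U\ \big(\mathit{match}\wedge(d\leftrightarrow F(\mathit{last}\wedge d))\big)\Big),\\
\varphi_{\mathit{Ask}}&=G\Big(\big(u\wedge\textstyle\bigwedge_i\neg x_i\wedge F(\mathit{last}\wedge q)\big)\to\mathit{agree}\Big).
\end{aligned}$$
$$\textbf{Specification: }\ \varphi_{\mathit{Form}}\wedge\big(\mathit{once}\to(\varphi_{\mathit{Inc}}\wedge\varphi_{\mathit{Ask}})\big)$$

The formula $\mathit{once}$ says that there is exactly one mark and that it lies in the body. In that case, $\varphi_{\mathit{Inc}}$ checks the marked digit against the position $M$ steps earlier, if there is one. Every word of $L_\forall$ therefore has a *correct* body: one that satisfies the four conditions and whose blocks spell $0,1,\dots,2^M-1$. Its length is $\ell=M2^M$. Conversely, a correct body followed by a letter with $q$ false belongs to $L_\forall$. So the specification is realizable.

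**Queries.** A *query* is a visible letter with $q$ true. Let $s$ be the state reached on a completion of a correct body. There are two cases.

- The completion has a single mark, at the start of block $j$, where $e$ has value $\eta$. Then $[\![\{s\}]\!]$ contains exactly those queries in which $e=\eta$ and $d$ is the bit of $j$ indexed by the query's value. Call this set $\mathcal Q(j,\eta)$.
- In every other case, $[\![\{s\}]\!]$ contains all queries.

The sets $\mathcal Q(j,\eta)$ are pairwise incomparable, and none of them contains all queries.

**Counting Members.** Fix a forward certificate. For each member $C$, fix a word $w_C$ with $C=I\cdot w_C$. Choose any bits $\eta_0,\dots,\eta_{2^M-1}$, and let the environment play $e=\eta_j$ in the rounds $jM,\dots,jM+M-1$.

Follow the certificate against this environment until a good member is reached. This must happen, since each round moves to an earlier member. We obtain letters $a_1,\dots,a_t$ and members $C_0,\dots,C_t$ with
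$$I\preceq C_0,\qquad C_{i-1}\cdot a_i\preceq C_i.$$
By induction, $I\cdot a_1\cdots a_i\preceq C_i$. Since $C_t$ is good, $a_1\cdots a_t\in L_\forall$, and so $t=\ell+1$. Put $C=C_\ell$. The belief $C\cdot a_t$ is good, so $w_Ca_t\in L_\forall$. Hence $w_C$ is also a correct body.

For each $j$, the belief $I\cdot a_1\cdots a_\ell$ contains a state $s$ whose set of queries is $\mathcal Q(j,\eta_j)$. Some $s'\in C$ satisfies $s\sqsubseteq s'$, so its queries form a subset of $\mathcal Q(j,\eta_j)$. By the two cases above, $w_C$ must have $e=\eta_j$ at the start of block $j$. The member $C$ therefore determines all $2^M$ bits $\eta_j$.

**Theorem 5.** *The Counter-Query specification is realizable, has length $O(n)$ and has one unobservable variable. Every forward certificate for it has at least $\exp_3(n)$ members.*

The algorithm of [2] is not subject to this bound. It identifies whole conjunctions, rather than comparing beliefs one state at a time.

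### 5.3 Row-Column

This family separates the two symbolic algorithms. It has one output $o$, three unobservable inputs $g,m,h$, and no observable input. For $0\le p<n$, let
$$\beta_p=(\neg m\wedge X^{p+1}o)\vee(m\wedge X^{p+1}h),$$
and let $\beta_{n+p}$ be the same formula with $o$ and $h$ exchanged.
$$\textbf{Specification: }\ G(g\to\neg XFg)\wedge\bigvee_{p=0}^{2n-1}X^p\big(g\wedge X^n\mathit{last}\wedge\beta_p\big)$$

**Belief States.** A DFA need only remember the position of $g$, the value of $m$ there, the number of later steps, and the tested bit. So $|D|=O(n^2)$.

From every state, every nonempty visible word has a violating completion: omit $g$ if it has not occurred, and repeat it otherwise. Thus the specification is unrealizable, and $\mathcal L(\bar D)\subseteq\{\emptyset,\{\epsilon\},\Sigma^*\}$. Since $\kappa\le3$ and $|\Sigma|=2$, Theorem 2 gives polynomial time in every order.

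**Projection.** The *type* of a word over $\Sigma\times H$ is the set of states of $D$ that accept it. The states of the minimal DFA for the reversed violations correspond to the types. Its reverse $N$ accepts, from a given type, exactly the words of that type; this is the átomaton of [6]. As there are no observable inputs, a set $Z$ of types belongs to $W_{n+1}$ if and only if some visible word of length at most $n+1$ has no completion with type in $Z$.

Let $t_p$ be the state of $D$ after $p$ letters without $g$, for $0\le p<2n$. For $b,c\in\{0,1\}^n$, let $\tau_{b,c}$ be the set of those $t_p$ for which bit $p$ of the concatenation $bc$ is $1$.

A word of length $n+1$ has the empty type $\tau_{0,0}$ unless $g$ holds at its first position and nowhere else. In that case, let $b$ and $c$ be the values of $o$ and $h$ on its last $n$ letters. Its type is $\tau_{b,c}$ if $m$ is initially false, and $\tau_{c,b}$ otherwise. All these acceptance patterns occur, so the $\tau_{b,c}$ are distinct types.

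Now take a visible word of length at most $n$, and complete it with $g$ false and $h$ true throughout. The completion is a suffix of a satisfying trace, so its type is nonempty. Its type contains no $t_p$, and hence it is none of the $\tau_{b,c}$.

In $W_{n+1}$, fix the variables of all $\tau_{b,b}$ to false, and those of all types other than the $\tau_{b,c}$ to true. Read each remaining variable $\tau_{b,c}$ as an edge from $b$ to $c$ in a directed graph on $M$ vertices. By the last two paragraphs, the restricted function holds exactly when this graph has an isolated vertex.

**Every Variable Order.** Let $n\ge2$. Take the longest cut whose edges do not touch all vertices. These edges touch a set $V$ of at least $M-2$ vertices and miss some vertex $c$. Choose a minimal set $E$ of them that touches all of $V$. Then $|E|\ge M/2-1$, and each edge of $E$ has an endpoint touched by no other edge of $E$.

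Two distinct subsets of $E$ therefore differ in whether they touch some vertex $b$. Add to both the edges $(b',c)$ for all $b'\notin\{b,c\}$, which lie after the cut. In one resulting graph $b$ is isolated, and in the other no vertex is. So the subsets of $E$ give $2^{|E|}$ distinct cofactors.

Since the specification is unrealizable, the algorithm runs until the fixpoint is reached. It therefore constructs the function $W_{n+1}$.

**Theorem 6.** *The Row-Column specification has four propositions and length $O(n^2)$. Started from its minimal DFA, the symbolic belief-state algorithm runs in time polynomial in $n$ under every variable order. For $n\ge2$, the projection-based algorithm with the reversed-DFA automaton builds a BDD with at least $2^{2^{n-1}-1}$ nodes under every variable order.*

The gap in the other direction is smaller. For a fixed set of propositions, Theorems 1 and 2 bound the symbolic belief-state algorithm by $2^{O(|N|)}$ for every violation automaton $N$, since $|D|\le2^{|N|}$. So it can lose at most one exponential to the projection-based algorithm, while it can gain two.

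### 5.4 The Whole Pipeline

It remains to account for the construction of the DFA. We analyze the procedure behind Mona as it is described in [17, 21]. It works bottom-up and keeps a minimal DFA for each subformula, with one track for each free variable. Boolean connectives use products and complementation. An existential quantifier is handled by erasing a track, applying the reachable subset construction, and minimizing.

The translation of LTLf into first-order logic [10] has the temporal cases
$$\begin{aligned}
\mathit{fol}(X\psi,i)&=\exists j\,\big(j=i+1\wedge\mathit{fol}(\psi,j)\big),\\
\mathit{fol}(\psi\,U\,\chi,i)&=\exists j\,\big(i\le j\wedge\mathit{fol}(\chi,j)\wedge\forall k\,(i\le k<j\to\mathit{fol}(\psi,k))\big).
\end{aligned}$$
The MSO construction processes $\neg\exists U_1\cdots\exists U_r\,\neg\mathit{fol}(\varphi,0)$, where $U_1,\dots,U_r$ are the unobservable propositions.

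**Upper Bound.** We bound the minimal automata of all subformulas, as Klaedtke [18] did for Presburger arithmetic. Each first-order subformula has at most three free position variables. It is a Boolean combination of boundedly many order comparisons, formulas $\mathit{fol}(\psi,i)$, and formulas $\forall k\,(i\le k<j\to\mathit{fol}(\psi,k))$.

Treat each free position variable as a proposition that holds exactly once. Order comparisons then become LTLf formulas of constant length. The other two forms become
$$F(i\wedge\psi)\qquad\text{and}\qquad F\big(i\wedge G(XFj\to\psi)\big).$$
So every first-order subformula, and its negation, has an NFA with $2^{O(|\varphi|)}$ states. By projection, so does each formula $\exists U_j\cdots\exists U_r\,\neg\mathit{fol}(\varphi,0)$.

All the minimal DFAs are therefore at most doubly exponential, and each subset construction is at most triply exponential.

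**Lower Bound.** On Suffix-Sets, eliminating the single second-order quantifier enumerates the reachable beliefs, so Theorem 4 applies.

The same happens without unobservable variables. Consider the formula $F\theta_n$, with $\theta_n$ from Section 5.1. The body of its outer quantifier $\exists j$ is equivalent to $i\le j\wedge\mathit{fol}(\theta_n,j)$. Place $i$ at the first position, and consider the subset reached on a word $w$ that ends in a separator.

For each state in this subset, collect the values of the accepted one-letter continuations that carry neither position marker. A state reached with $j$ placed in $w$ yields the set associated with that position. Any other state yields $\emptyset$. The subset therefore determines $\mathcal F(w)$, and at least $\exp_3(n-1)$ subsets are built. This contrasts with Presburger arithmetic, where determinization adds no exponential to the bound on the minimal automata [14].

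**A Repair.** Replace "determinize and minimize" by double reversal. We have just seen that every language being projected has an NFA with $2^{O(|\varphi|)}$ states. By Theorem 1, its minimal DFA has $\kappa\le\exp_2(O(|\varphi|))$. By Theorem 3, each projection then takes doubly-exponential time. The small NFA is needed only in the analysis and is never constructed.

**Theorem 7.** *On LTLf formulas of length $n$, the bottom-up determinize-and-minimize procedure has worst-case running time $\exp_3(\Theta(n))$, both for LTLf-to-DFA translation and for the MSO construction. With double reversal as its projection step, it produces the same minimal DFAs in time $\exp_2(O(n))$.*

With this change, both the MSO algorithm and the symbolic belief-state algorithm are doubly exponential from formula to strategy.

## 6 Discussion

The cost of the belief-state construction depends on how its game is solved. Backward fixpoints are doubly exponential, whether they use BDDs or antichains. Forward enumeration, symbolic reachability and simulation-based search all require a third exponential. In the belief-state pipeline of [21], the third exponential lies in the translation of the formula by Mona, where it is present under full observability as well.

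The results also bear on the missing minimization step, which [21] identifies as the main weakness of the symbolic constructions. With the visible variables first, the symbolic fixpoint is already polynomial in the input automaton and the number of inequivalent subsets. What the MSO construction removes in addition is the unreachable equivalence classes. Theorem 4 shows that trying to remove them by symbolic reachability can cost a full exponential.

These are asymptotic results, and we have run no experiments. Theorem 1 compares iterations and antichains on every instance, but for BDDs it compares only upper bounds. The projection-based algorithm can still be faster on a particular formula, for example when the DFA is too large to build. It would be useful to measure $\kappa$ on existing benchmarks and to test double reversal inside Mona.
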